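# Difference inclusions for monotone operators, fixed point equations and compactness of resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $B$ be a maximal monotone operator with bounded domain in a real Hilbert space $H$. We prove that $0\in Bx-Ax$ is solvable for every inverse-strongly monotone mapping $A:H\to H$ if and only if the resolvent of $B$ is compact. When it is not, we construct a strongly monotone Lipschitz mapping $A$ for which the inclusion does not even have approximate solutions. It follows that a nonempty bounded closed convex set $C$ is compact exactly when $P_C(2I-f)$ has a fixed point for every contraction $f$ of $H$. We also obtain a converse of Krasnoselskii's fixed point theorem for continuous monotone mappings with bounded range. For the unit ball of an infinite-dimensional Hilbert space, the largest contraction constant that guarantees a fixed point of $P_C(2I-f)$ is $1/3$.

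**MSC:** 47H05; 47H09; 47H10; 47J20; 46B07

**Keywords:** maximal monotone operator; inverse-strongly monotone mapping; compact resolvent; variational inequality; minimal displacement; spreading model

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $B:H\to2^H$ is maximal monotone, and $J_\lambda=(I+\lambda B)^{-1}$ for $\lambda>0$. If the domain of $B$ is bounded and $A:H\to H$ is monotone and Lipschitz, then $0\in Ax+Bx$ has a solution, with no assumption of compactness (see [1]). This paper concerns the *difference inclusion problem* (DIP)

$$0\in Bx-Ax. \tag{1.1}$$

Our question comes from a paper of Jung [2]. Given a contraction $f$, his schemes converge to the point $\tilde x$ of a closed convex solution set $\Omega$ for which

$$\langle (I-f)\tilde x,y-\tilde x\rangle\ge0,\quad\forall y\in\Omega. \tag{1.2}$$

In [2], this inequality is restated as

$$\tilde x=P_\Omega(2I-f)\tilde x. \tag{1.3}$$

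The two problems differ by a sign. For $\Omega=[1,2]$ and $f=0$, their solutions are $1$ and $2$, respectively. The convergence arguments of [2] use only (1.2), but (1.3) raises a question of its own. It is the DIP in which $B$ is the normal cone operator of $\Omega$ and $A=I-f$ is strongly monotone. For which sets $\Omega$ is it solvable for every contraction? More generally, for which $B$ is (1.1) solvable for every inverse-strongly monotone $A$?

Regularizations and algorithms for the DIP were studied by Moudafi [3] and Noor *et al.* [4]. Simons [5] gave conditions under which an operator whose negative is monotone meets every maximal monotone operator. Ricceri [6] solved non-monotone variational inequalities on small balls.

The closest negative result is due to Lin and Sternfeld [7], who extended work of Klee [8], Nowak [9] and Benyamini and Sternfeld [10]; see [11] for recent developments. They proved that every noncompact bounded closed convex subset $C$ of a Banach space has a Lipschitz self-mapping $g$ with $\inf\|x-g(x)\|>0$. In a Hilbert space, $A=g-I$ then makes (1.1) unsolvable for the normal cone operator of $C$. This gives no control on the monotonicity of $A$, and adding a multiple of $I$ changes the problem. Nor can one use the gradient of a convex function, since approximate solutions then always exist (Remark 3.1).

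We answer both questions in the bounded case. For $B$ with bounded domain, the DIP is solvable for all inverse-strongly monotone $A$ precisely when $J_\lambda$ is compact (Theorem 3.1). In particular, the Hilbert space case of the Lin-Sternfeld theorem holds with a mapping of the form $P_C(2I-f)$, where $f$ is a contraction of $H$. As further applications, we prove a converse of Krasnoselskii's theorem for continuous monotone mappings with bounded range, and we find the sharp contraction constant for (1.3) on the ball.

The idea of pushing points along an infinite curve goes back to [7, 8]. The difficulty here is to do so with a monotone mapping. We use the methods of Brunel and Sucheston [12], Krivine [13] and Lemberg [14] to find a curve that behaves like the translates of a smooth bump in $L^p$. We then build $A$ from exponentially weighted maxima along this curve.

## 2 Preliminaries and lemmas

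A mapping $A$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$$

for all $x,y$ in its domain. Such a mapping is $1/\alpha$-Lipschitz. It is *$1$-strongly monotone* if the right-hand side is replaced by $\|x-y\|^2$. Every strongly monotone Lipschitz mapping is inverse-strongly monotone.

A *contraction* has a Lipschitz constant less than $1$. A continuous mapping is *compact* if it sends bounded sets to relatively compact sets. We write $P_C$ and $N_C$ for the metric projection and the normal cone operator of a closed convex set $C$, and we identify $B$ with its graph. For the standard facts used below, see [1, 15].

The mapping $z\mapsto(J_\lambda z,(z-J_\lambda z)/\lambda)$ is a bi-Lipschitz bijection of $H$ onto $B$. Hence $J_\lambda$ is compact if and only if the first components of every bounded subset of $B$ form a relatively compact set. This condition does not involve $\lambda$.

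**Lemma 2.1** *Every $\alpha$-inverse-strongly monotone mapping $A:D\to H$, where $D\subset H$, has an $\alpha$-inverse-strongly monotone extension to $H$.*

*Proof* The property is equivalent to nonexpansiveness of $I-2\alpha A$. Apply the Kirszbraun-Valentine theorem [15]. □

**Lemma 2.2** [9, 10] *On an infinite-dimensional Hilbert space $E$ there is a Lipschitz mapping $W:E\to E$ such that $\|Wy\|=1$ for all $y$, and $Wy=y/\|y\|$ for $\|y\|\ge1$.*

A functional on finitely supported real sequences is *spreading* if its value depends only on the ordered list of nonzero entries. It can then be evaluated on finite lists, and on finitely supported functions on any totally ordered set. We write $\oplus$ for concatenation, $\mathbf 1_m$ for the list of $m$ ones, and $a\otimes u=a_1u\oplus\cdots\oplus a_nu$.

**Lemma 2.3** (cf. [12]) *Let $\{e_i\}$ be orthonormal, and let $\{\sigma_r\}$ be countably many sublinear functionals on $H$ with $\sigma_r\le R\|\cdot\|$. After passing to a subsequence of $\{e_i\}$, the limits*

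$$\Phi_r(a)=\lim_{\substack{i_1\to\infty\\ i_1<\cdots<i_n}}\sigma_r\Bigl(\sum_{j=1}^na_je_{i_j}\Bigr)$$

*exist uniformly on bounded subsets of each $\mathbb R^n$. Each $\Phi_r$ is sublinear and spreading.*

*Proof* Ramsey's theorem and diagonalization give the limits for all $r$ and all rational $a$. The functions involved are $R$-Lipschitz in $a$, which gives uniform convergence. The remaining properties pass to the limit. □

The next lemma is a version of Krivine's theorem with identically distributed blocks (see [13, 14] and [16, Section 1]). We need it for nonsymmetric functionals and with $p>1$, so we give a proof. It follows Lemberg's method.

**Lemma 2.4** *Let $\Phi$ be sublinear and spreading, with $\Phi(a)\le R\|a\|_2$ and $\Phi(\mathbf 1_1)>0$. There is $p\in[2,\infty]$ such that, for every $n$ and $\zeta>0$, some finite list $u$ satisfies*

$$\bigl|\Phi(a\otimes u)-\|a\|_p\bigr|\le\zeta\|a\|_p,\qquad \Phi(-a\otimes u)\le2\|a\|_p,\qquad\forall a\in[0,\infty)^n.$$

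*Proof* Step 1. We show that multiplying an entry by a number in $[0,1]$ does not increase $\Phi$. Averaging over $N$ positions of one entry gives

$$\Phi\bigl(b\oplus\tfrac tN\mathbf 1_N\oplus c\bigr)\le\Phi\bigl(b\oplus(t)\oplus c\bigr).$$

As $N\to\infty$, the left side tends to $\Phi(b\oplus c)$. The claim follows by convexity.

Consequently, $\|w\|_*=\Phi(|w|)+\Phi(-|w|)$ is a norm on the finitely supported functions on $\mathbb Q\cap[0,1)$. It is monotone in $|w|$, and $0\le\Phi(\pm w)\le\|w\|_*$.

Step 2. We construct approximate eigenvectors for concatenation. Let $\chi_q$ be the indicator of $\{q\}$, and define linear operators by

$$T_m\chi_q=\sum_{j=0}^{m-1}\chi_{(q+j)/m}.$$

The list of $T_mw$ consists of $m$ copies of that of $w$, and $T_mT_{m'}=T_{mm'}$. The function $\varphi(m)=\|T_m\chi_0\|_*$ is positive, nondecreasing and at most $2R\sqrt m$. Hence

$$\gamma:=\limsup_{m\to\infty}\frac{\log\varphi(m)}{\log m}\in[0,\tfrac12].$$

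By monotonicity, this upper limit is attained along a sequence of integers of the form $6^K$. Put $p=1/\gamma$, with $p=\infty$ if $\gamma=0$. For $\xi>0$, set

$$u_K=\sum_{i,j=0}^{2K}c_{ij}T_{2^i3^j}\chi_0,\qquad c_{ij}=(2^i3^j)^{-\gamma}e^{-\xi(|i-K|+|j-K|)}.$$

Along the chosen sequence, $\|u_K\|_*\ge6^{-K\gamma}\varphi(6^K)\ge e^{-o(K)}$.

We have $c_{i-1,j}=2^\gamma c_{ij}e^{\pm\xi}$. Thus $T_2u_K-2^\gamma u_K$ is the sum of a function of modulus at most $2^\gamma(e^\xi-1)u_K$ and of $2(2K+1)$ boundary terms, coming from $i=0$ and $i=2K$. Since $\varphi(m)\le m^\gamma e^{o(K)}$ uniformly for $m\le6^{2K+1}$, these terms have total norm at most $e^{-\xi K+o(K)}=o(\|u_K\|_*)$. The same argument applies to $T_3$.

Let $\xi\to0$, normalize, and change signs if necessary. We obtain $w_l$ with $\Phi(w_l)=1\ge\Phi(-w_l)$ and

$$\|T_mw_l-m^\gamma w_l\|_*\to0,\quad m=2,3.$$

Step 3. We identify the limit. The sublinear functionals $a\mapsto\Phi(a\otimes w_l)$ are bounded by $\|a\|_1$. A subsequence therefore converges, uniformly on bounded subsets of each $\mathbb R^n$, to a sublinear spreading functional $\Psi$. It has the monotonicity of Step 1, and $\Psi(\mathbf 1_1)=1\ge\Psi(-\mathbf 1_1)$. By Step 2,

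$$\Psi(b\oplus t\mathbf 1_m\oplus c)=\Psi\bigl(b\oplus(m^\gamma t)\oplus c\bigr),\quad t\in\mathbb R, \tag{2.1}$$

for $m=2,3$. By iteration, (2.1) holds for all $m\in\mathcal M:=\{2^i3^j:i,j\ge0\}$.

If $\gamma=0$, monotonicity gives $\Psi(a)=\|a\|_\infty$ for $a\ge0$.

Let $\gamma>0$. For $m'\in\mathcal M$ and any $m$, (2.1) gives $\Psi(\mathbf 1_{mm'})=(m')^\gamma\Psi(\mathbf 1_m)$. Ratios of elements of $\mathcal M$ are dense in $(0,\infty)$, so monotonicity yields $\Psi(\mathbf 1_m)=m^\gamma$ for all $m$. If $a=(m_1^\gamma,\dots,m_n^\gamma)$ with $m_j\in\mathcal M$, then

$$\Psi(a)=\Psi(\mathbf 1_{m_1+\cdots+m_n})=\|a\|_p.$$

Positive multiples of these vectors are dense in $[0,\infty)^n$, so the equality holds there.

In both cases, the same argument gives $\Psi(-a)=\Psi(-\mathbf 1_1)\|a\|_p\le\|a\|_p$ for $a\ge0$. Take $u=w_l$ with $l$ large in the subsequence. □

For $p\in[2,\infty]$, let $\kappa(z)=c_p\max\{1-z^2,0\}^4$, where $c_p>0$ is chosen so that $\|\kappa\|_p=1$ in $L^p(\mathbb R)$. Then $\kappa\in C^3$. Write $\kappa_t^{(j)}=\kappa^{(j)}(\cdot-t)$, and put

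$$L=5\bigl(1+\|\kappa'\|_p+\|\kappa''\|_p\bigr).$$

**Lemma 2.5** (a) *For $\mu,\nu\ge0$, the function $t\mapsto\|\mu\kappa+\nu\kappa_t\|_p$ is nonincreasing on $[0,\infty)$.*

(b) *There are $\tau,d\in(0,1)$ and $\theta\in(0,1/4)$, depending only on $p$, such that*

$$\kappa_t+\tau\kappa_s''\ge0\quad\text{and}\quad\|\kappa_t+\tau\kappa_s''\|_p\le1-3\theta\qquad\text{if }|s-t|\le d,$$

$$\|\kappa_t+\kappa_s\|_p\le2-4\theta\qquad\text{if }|s-t|\ge d.$$

*Proof* (a) For $2\le q<\infty$, the quantity $\|\mu\kappa+\nu\kappa_t\|_q^q-\|\mu\kappa\|_q^q-\|\nu\kappa\|_q^q$ equals

$$q(q-1)\int_0^\infty\!\!\int_0^\infty(y+z)^{q-2}\,\bigl|\{\mu\kappa>y\}\cap\{\nu\kappa_t>z\}\bigr|\,dy\,dz.$$

The two sets are intervals centered at $0$ and $t$, so their overlap is nonincreasing in $t$. Take $q=p$, or let $q\to\infty$.

(b) We may take $t=0$. The function $\kappa''$ is negative only for $|z|<1/\sqrt7$. Hence $\kappa+\tau\kappa_s''\ge0$ for all small $\tau>0$ and all $|s|\le1/4$.

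Also, $\|\kappa+\tau\kappa''\|_p<1$ for small $\tau>0$. For $p<\infty$, this follows from

$$\int\kappa^{p-1}\kappa''=-(p-1)\int\kappa^{p-2}(\kappa')^2<0.$$

For $p=\infty$, it holds because $\kappa$ has a unique maximum, at which $\kappa''<0$.

Fix such a $\tau$. By continuity, there is $d\le1/4$ with $\sup_{|s|\le d}\|\kappa+\tau\kappa_s''\|_p<1$. Finally, $\|\kappa+\kappa_d\|_p<2$, by strict convexity or uniqueness of the maximum. Apply (a), and choose $\theta$ small. □

## 3 Solvability of the difference inclusion

Unless stated otherwise, in this section $\operatorname{dom}(B)$ is contained in the ball of radius $R>0$ about $0$. Put

$$D_r=\{x:\|v\|\le r\text{ for some }v\in Bx\},\qquad\sigma_r(z)=\sup_{y\in D_r}\langle y,z\rangle.$$

The resolvent is compact if and only if every $D_r$ is relatively compact.

### 3.1 A curve associated with a noncompact resolvent

Given a curve $k:[0,\infty)\to H$ and $x\in H$, we write $F_x(t)=\langle x,k(t)\rangle$.

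**Lemma 3.1** *Suppose that the resolvent of $B$ is not compact. Then there is $p\in[2,\infty]$ such that, for each $\eta\in(0,1)$, there are $r,\beta>0$ with the following property. For every $r'\ge r$, there is a $C^2$ curve $k$ with $\|k(t)\|,\|k'(t)\|\le\beta$ such that, for all $x\in D_{r'}$ and $s,t\ge0$,*

(K1) $|F_x'(t)|\le L$ *and* $|F_x''(t)|\le L$;

(K2) $\mu F_x(s)+\nu F_x(t)\le\|\mu\kappa_s+\nu\kappa_t\|_p+\eta(\mu+\nu)$ *for* $\mu,\nu\ge0$;

(K3) $F_x(t)+\tau F_x''(s)\le1-3\theta+2\eta$ *if* $|s-t|\le d$.

*Moreover, for all $c_j,t_j\ge0$,*

(K4) $\sigma_r\bigl(\sum_{j=0}^2c_jk(t_j)\bigr)\ge\bigl\|\sum_{j=0}^2c_j\kappa_{t_j}\bigr\|_p-\eta\sum_{j=0}^2c_j$.

*Proof* Choose an integer $r_0$ for which $D_{r_0}$ is not relatively compact. This set is bounded, so for some $c>0$ no finite-dimensional subspace is within distance $c$ of all its points. Gram-Schmidt orthogonalization gives an orthonormal sequence with $\sigma_{r_0}(e_i)\ge c$.

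Apply Lemma 2.3 to the $\sigma_r$ with integer $r\ge r_0$. The $\Phi_r$ increase to a functional $\Phi$. They are $R$-Lipschitz, so the convergence is uniform on bounded subsets of each $\mathbb R^n$. Lemma 2.4 applies to $\Phi$ and provides $p$.

Consider functions

$$\psi=\sum_{j=0}^2c_j\kappa_{t_j}^{(m_j)},\qquad t_j\ge0,\quad m_j\in\{0,1,2\},$$

and write $|c|=\sum|c_j|$. The sequence $\psi^N=(N^{-1/p}\psi(i/N))_{i\ge-N}$ has at most $n=3(2N+1)$ nonzero entries. Its $\ell^p$ norm is the $L^p$ norm of a step function approximating $\psi$. Since $\kappa,\kappa',\kappa''$ are Lipschitz and compactly supported, we can fix $N$ so that, for all such $\psi$,

$$\bigl|\|\psi^N\|_p-\|\psi\|_p\bigr|\le\tfrac\eta2|c|. \tag{3.1}$$

In particular, $\|\psi^N\|_p\le L|c|$.

Let $u$ be given by Lemma 2.4 for $n$ and $\zeta=\eta/(6L)$. Choose an integer $r\ge r_0$ with

$$\Phi_r(a\otimes u)\ge\Phi(a\otimes u)-\zeta\|a\|_p,\quad\forall a\in\mathbb R^n,$$

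and put $\beta=\sqrt{2N+1}\,\|u\|_2\max\{\|\kappa\|_\infty,\|\kappa'\|_\infty\}$.

Now let $r'\ge r$; we may assume that it is an integer. Discard finitely many $e_i$ so that, for both $r$ and $r'$, the error in Lemma 2.3 on each list $a\otimes u$, $a\in\mathbb R^n$, is at most $\zeta\|a\|_p$. Let $b_i$, $i\ge-N$, be successive blocks of the remaining vectors, each with coefficient list $u$, and set $Va=\sum a_ib_i$. If $a\ge0$ has at most $n$ nonzero entries, then

$$(1-3\zeta)\|a\|_p\le\sigma_r(Va)\le\sigma_{r'}(Va)\le(1+2\zeta)\|a\|_p,\qquad\sigma_{r'}(-Va)\le3\|a\|_p. \tag{3.2}$$

Splitting into positive and negative parts gives $\sigma_{r'}(Va)\le5\|a\|_p$ without the sign restriction.

Define $k(t)=V\kappa_t^N$. This is locally a finite sum, with $k^{(j)}(t)=(-1)^jV(\kappa_t^{(j)})^N$ for $j\le2$. The bounds by $\beta$ follow from the orthogonality of the $b_i$, and (K1) follows from the last estimate and (3.1). For $\psi\ge0$, (3.1) and (3.2) give

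$$\|\psi\|_p-\eta|c|\le\sigma_r(V\psi^N)\le\sigma_{r'}(V\psi^N)\le\|\psi\|_p+\eta|c|.$$

This proves (K2), (K4) and, by Lemma 2.5(b), also (K3). □

### 3.2 Construction of a monotone mapping

**Lemma 3.2** *There are $\delta\in(0,1)$ and $M\ge1$, depending only on $p$, with the following property. Let $k$ be a $C^2$ curve with $\|k(t)\|,\|k'(t)\|\le\beta$. Suppose that* (K1)-(K3) *hold for every $x$ in a set $D$, with $\eta\le\delta/2$. Then there is a $[8\beta^2(1+M)]^{-1}$-inverse-strongly monotone mapping $A_0:D\to H$ such that every value has the form*

$$A_0x=\sum_{j=0}^2c_jk(t_j),\qquad c_j,t_j\ge0,\qquad\sum_{j=0}^2c_j\le2+M,$$

*with*

$$\langle x,A_0x\rangle\le\Bigl\|\sum_{j=0}^2c_j\kappa_{t_j}\Bigr\|_p-\delta. \tag{3.3}$$

*Proof* Set

$$h=\frac{\theta^3}{256L^2},\quad\varepsilon=\frac{h\theta}{16},\quad\omega_2=\frac Lh,\quad M=\frac{10(1+\omega_2)}{h\theta},\quad\delta=\frac{(\varepsilon\theta/4)^3}{4L}.$$

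Note that $h\le\theta/4$ and $\eta\le\theta/2$.

Step 1. We show that $F_x$ has at most one high peak. By (K2), $F_x\le1+\eta$. If $F_x(t)\ge1-\theta$, then (K2), Lemma 2.5(b) and (K3) give, for $s\ge0$,

$$F_x(s)<1-\theta\ \text{ if }|s-t|\ge d,\qquad F_x''(s)\le-\theta\ \text{ if }|s-t|\le d. \tag{3.4}$$

Step 2. We define a family of inverse-strongly monotone mappings. Fix $a\in[1-\theta,1)$ and $\omega\in\mathbb R$. If $\sup F_x>a$, choose $t\ge0$ maximizing

$$e^{\omega t}\bigl(F_x(t)-a\bigr),$$

and put $\mu=F_x(t)-a>0$. The maximum exists because $\{F_x\ge a\}$ is compact by (3.4). If $\sup F_x\le a$, put $\mu=t=0$. In both cases $0\le\mu\le2\theta$. Define

$$G_{a,\omega}x=\mu k(t).$$

When $\mu>0$, the optimality condition is

$$\bigl(F_x'(t)+\omega\mu\bigr)(s-t)\le0,\quad\forall s\ge0. \tag{3.5}$$

Together with (3.4), it yields

$$F_x(s)-a\le\mu-\omega\mu(s-t)-\tfrac\theta2(s-t)^2,\quad s\ge0,\ |s-t|\le d. \tag{3.6}$$

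Since $d<1$, (3.4) and (3.6) imply

$$\sup F_x-a\le(1+|\omega|)\mu. \tag{3.7}$$

Write $G=G_{a,\omega}$, and let $x,y\in D$ have the associated pairs $(\mu,t)$ and $(\nu,s)$. Then

$$\Pi:=\langle Gx-Gy,x-y\rangle=\mu^2+\nu^2-\mu\bigl(F_y(t)-a\bigr)-\nu\bigl(F_x(s)-a\bigr).$$

If $\mu\nu=0$ or $|s-t|\ge d$, both subtracted products are nonpositive. Hence $\|Gx-Gy\|^2\le2\beta^2(\mu^2+\nu^2)\le2\beta^2\Pi$.

Otherwise, apply (3.6) to both $x$ and $y$. The terms containing $\omega$ cancel, and we obtain

$$\Pi\ge(\mu-\nu)^2+\tfrac\theta2(\mu+\nu)(s-t)^2.$$

Since $\nu\le2\theta$,

$$\|Gx-Gy\|^2\le2\beta^2\bigl[(\mu-\nu)^2+\nu^2(s-t)^2\bigr]\le8\beta^2\Pi.$$

Thus $G_{a,\omega}$ is $1/(8\beta^2)$-inverse-strongly monotone, for either sign of $\omega$.

Step 3. We define $A_0$. Let $a_j=1-\theta+(j-1)h$ for $j=1,2,3$, so that $a_3\le1-\theta/2$. Put

$$A_0x=\varepsilon k(0)+G_{a_1,-1}x+MG_{a_2,\omega_2}x=\varepsilon k(0)+\mu_1k(t_1)+M\mu_2k(t_2).$$

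The second term selects a point on the left of the peak of $F_x$, and the third a point on its right. The coefficients sum to at most $2+M$. By Step 2 and the inequality $\|y+Mz\|^2\le(1+M)(\|y\|^2+M\|z\|^2)$, the mapping $A_0$ is inverse-strongly monotone with the stated constant.

Step 4. We prove (3.3). Fix $x\in D$, and write

$$F=F_x,\qquad\psi=\varepsilon\kappa+\mu_1\kappa_{t_1}+M\mu_2\kappa_{t_2},\qquad\Delta=\|\psi\|_p-\langle x,A_0x\rangle.$$

*Case 1: $\sup F\ge a_3$.* By (3.5) and (K1), $\omega_2\mu_2\le-F'(t_2)\le L$. Hence $F(t_2)\le a_2+h\le1-\theta/2$. By (3.7), $\mu_2\ge h/(1+\omega_2)$. Using $\|\psi\|_p\ge M\mu_2$ and $F\le2$, we get

$$\Delta\ge M\mu_2\theta/2-2\varepsilon-2\mu_1\ge5-4=1.$$

*Case 2: $a_2<\sup F<a_3$.* Both $F(t_1)$ and $F(t_2)$ exceed $a_1$. By (3.4), $F''\le-\theta$ between these points, so

$$a_3>F\Bigl(\frac{t_1+t_2}2\Bigr)\ge a_1+\frac\theta8(t_1-t_2)^2.$$

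It follows that

$$\|\kappa_{t_1}-\kappa_{t_2}\|_p\le L|t_1-t_2|\le4L\sqrt{h/\theta}=\theta/4.$$

Therefore

$$\|\psi\|_p\ge\mu_1+M\mu_2-\mu_1\theta/4,\qquad\langle x,A_0x\rangle\le\varepsilon+(\mu_1+M\mu_2)(1-\theta/2).$$

By (3.7), $\mu_1\ge h/2$. Hence $\Delta\ge\mu_1\theta/4-\varepsilon\ge\varepsilon$.

*Case 3: $\sup F\le a_2$.* Now $\mu_2=0$ and $F\le1-\theta/2$. If $t_1=0$, then $\Delta\ge\varepsilon\theta/2$. If $\mu_1\le\varepsilon\theta/4$, then

$$\Delta\ge\varepsilon-\varepsilon(1-\theta/2)-\mu_1\ge\varepsilon\theta/4.$$

There remains the case $t_1>0$, $\mu_1>\varepsilon\theta/4$. Here (3.5) gives $F'(t_1)=\mu_1$. For $t'=t_1+\mu_1/L$, condition (K1) gives $F(t')\ge F(t_1)+\mu_1^2/(2L)$. By (K2) and Lemma 2.5(a),

$$\langle x,A_0x\rangle+\frac{\mu_1^3}{2L}\le\varepsilon F(0)+\mu_1F(t')\le\|\varepsilon\kappa+\mu_1\kappa_{t'}\|_p+2\eta\le\|\psi\|_p+2\eta.$$

So $\Delta\ge2\delta-2\eta\ge\delta$.

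In every case $\Delta\ge\delta$. □

### 3.3 Characterization of compact resolvents

**Theorem 3.1** *Let $B$ be a maximal monotone operator with bounded domain in $H$. The following statements are equivalent:*

(i) *the resolvent of $B$ is compact;*

(ii) *the DIP* (1.1) *has a solution for every Lipschitz mapping $A:H\to H$;*

(iii) *the DIP* (1.1) *has a solution for every inverse-strongly monotone mapping $A:H\to H$;*

(iv) *$\inf\{\|Ax-v\|:(x,v)\in B\}=0$ for every strongly monotone Lipschitz mapping $A:H\to H$.*

*If* (i) *fails, there is a $1$-strongly monotone Lipschitz mapping $A:H\to H$ such that*

$$\|Ax-v\|>1,\quad\forall(x,v)\in B. \tag{3.8}$$

*Proof* Under (i), $J_1(I+A)$ is a compact self-mapping of the closed ball of radius $R$. Schauder's theorem gives a fixed point, which solves (1.1). Thus (i) implies (ii). The implications (ii) ⇒ (iii) ⇒ (iv) are immediate, so it suffices to prove the last assertion.

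Suppose that (i) fails. Take $p$ from Lemma 3.1, and then $\delta,M$ from Lemma 3.2. Let $r,\beta$ correspond to $\eta=\delta/(2(2+M))$ in Lemma 3.1. Choose, in this order,

$$\alpha=\frac1{8\beta^2(1+M)},\qquad M_1=(2+M)\beta+\frac{2R}\alpha,$$

$$\Lambda>\frac{4R(R+1+r)}\delta,\qquad r'=r+\Lambda M_1+R+1.$$

Take the curve corresponding to $r'$, and apply Lemma 3.2 with $D=D_{r'}$. By (K4) and (3.3),

$$\sigma_r(A_0x)-\langle x,A_0x\rangle\ge\delta/2,\quad\forall x\in D_{r'}. \tag{3.9}$$

Extend $A_0$ to $H$ by Lemma 2.1. It is $1/\alpha$-Lipschitz and bounded by $(2+M)\beta$ on the nonempty set $D_{r'}$. It is therefore bounded by $M_1$ on $\operatorname{dom}(B)$. The mapping

$$A=\Lambda A_0+I$$

is Lipschitz and $1$-strongly monotone.

Assume that $(x,v)\in B$ and $\|Ax-v\|\le1$. Then $\|v\|\le\Lambda M_1+R+1$, so $x\in D_{r'}$. For $y\in D_r$, choose $w\in By$ with $\|w\|\le r$. Monotonicity of $B$ gives

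$$0\le\langle x-y,v-w\rangle\le\Lambda\langle x-y,A_0x\rangle+2R(R+1+r).$$

Taking the infimum over $y$ and using (3.9), we find $\Lambda\delta/2\le2R(R+1+r)$. This contradicts the choice of $\Lambda$ and proves (3.8). □

With a ball constraint, the theorem also describes operators whose domain is unbounded.

**Corollary 3.1** *Let $B$ be any maximal monotone operator on $H$. Its resolvent is compact if and only if $Ax\in Bx+N_U(x)$ is solvable for every inverse-strongly monotone $A:H\to H$ and every closed ball $U$ whose interior meets $\operatorname{dom}(B)$.*

*Proof* The operator $B+N_U$ is maximal monotone [1] and has bounded domain. By Theorem 3.1, it suffices to show that $B$ has compact resolvent exactly when all the $B+N_U$ do.

Every bounded subset of $B$ is contained in $B+N_U$ for large $U$, which gives one implication. For the other, fix $(x_0,v_0)\in B$ and $\rho>0$ such that $U$ contains the ball of radius $\rho$ about $x_0$. If $v\in Bx$ and $w\in N_U(x)$, then

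$$\rho\|w\|\le\langle w,x-x_0\rangle\le\langle v+w-v_0,x-x_0\rangle.$$

Thus a bound on $v+w$ gives a bound on $v$, and compactness passes from the resolvent of $B$ to that of $B+N_U$. □

**Remark 3.1** (1) Boundedness cannot simply be omitted from Theorem 3.1. In infinite dimensions, $B=0$ satisfies (iv) but not (i).

(2) Let $B=\partial g$, where $g$ is proper, convex and lower semicontinuous with bounded domain. Then the mapping in (3.8) cannot be the gradient of a convex function $\varphi$. Indeed, the usual proximal iteration $x_{n+1}=J_1(x_n+\nabla\varphi(x_n))$ satisfies

$$(g-\varphi)(x_{n+1})\le(g-\varphi)(x_n)-\|x_{n+1}-x_n\|^2.$$

If $\nabla\varphi$ is Lipschitz, then $g-\varphi$ is bounded below, so $x_{n+1}-x_n\to0$. It follows that $\operatorname{dist}(\nabla\varphi(x_n),Bx_n)\to0$.

## 4 Applications

We first return to (1.3). Any nonempty closed convex set $C$ occurs as a solution set in the setting of [2]: work on the whole space, with both monotone operators zero and with $P_C$ as the nonexpansive mapping.

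**Theorem 4.1** *For a nonempty bounded closed convex set $C\subset H$, the following statements are equivalent:*

(i) *$C$ is compact;*

(ii) *for every inverse-strongly monotone $A:H\to H$, there is $x\in C$ with $\langle Ax,y-x\rangle\le0$ for all $y\in C$;*

(iii) *$P_C(2I-f)$ has a fixed point for every contraction $f:H\to H$;*

(iv) *$\inf_{x\in H}\|x-P_C(2x-f(x))\|=0$ for every contraction $f:H\to H$.*

*Proof* The resolvent of $B=N_C$ is $P_C$, which is compact exactly when $C$ is. Theorem 3.1 gives (i) ⇔ (ii) and, with $A=I-f$, also (i) ⇒ (iii). Clearly (iii) implies (iv).

Let $C$ be noncompact, and take $A$ satisfying (3.8), with Lipschitz constant $K\ge1$. The mapping $f=I-K^{-2}A$ is a contraction, since

$$\|f(x)-f(y)\|^2\le(1-K^{-2})\|x-y\|^2.$$

If $y=P_C(2x-f(x))$, then $v=K^2(x-y)+Ax$ belongs to $N_C(y)$. Hence

$$1<\|Ay-v\|\le(K^2+K)\|x-y\|,$$

and (iv) fails. □

Krasnoselskii's theorem [17] provides fixed points for the sum of a contraction and a compact mapping. For monotone mappings with bounded range, its compactness assumption is necessary in the following sense.

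**Theorem 4.2** *Let $T:H\to H$ be continuous and monotone, with bounded range. Then $T$ is compact if and only if $f+T$ has a fixed point for every contraction $f:H\to H$. If $T$ is not compact, some contraction $f$ satisfies*

$$\inf_{x\in H}\|x-f(x)-Tx\|>0.$$

*Proof* If $T$ is compact, then $(I-f)^{-1}T$ is compact and has bounded range, so Schauder's theorem applies.

Suppose that $T$ is not compact. The operator $B=T^{-1}$ is maximal monotone and has bounded domain. Its sets $D_r$ are the images under $T$ of balls, so its resolvent is not compact. Theorem 3.1 gives a $1$-strongly monotone, $K$-Lipschitz mapping $A$ with $\|A(Tx)-x\|>1$ for all $x$.

This mapping is a bijection of $H$. Put $f=I-A^{-1}$. For $x=Ay$ and $x'=Ay'$, strong monotonicity gives

$$\|f(x)-f(x')\|^2\le\|x-x'\|^2-\|y-y'\|^2\le(1-K^{-2})\|x-x'\|^2.$$

Finally,

$$\|x-f(x)-Tx\|=\|A^{-1}x-Tx\|\ge K^{-1}\|x-A(Tx)\|>K^{-1}.\qquad\square$$

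On a noncompact set, (1.3) may still be solvable whenever the contraction constant is small. For the ball, the threshold can be found exactly.

**Theorem 4.3** *Let $U$ be the closed unit ball of an infinite-dimensional Hilbert space $H$.*

(a) *If $f:H\to H$ is $\frac13$-Lipschitz, then $P_U(2I-f)$ has a fixed point.*

(b) *For every $l\in(\frac13,1)$, there is an $l$-Lipschitz mapping $f:H\to H$ with $\inf_{x\in H}\|x-P_U(2x-f(x))\|>0$.*

*Proof* (a) Let $z$ be the fixed point of $P_Uf$. If $f(z)=z$, we are done. Otherwise $\|f(z)\|>1$, and so $\|f(x)\|\ge\rho:=\|f(z)\|-\frac23>\frac13$ on $U$. Thus

$$x\mapsto-\frac{f(x)}{\|f(x)\|}=P_U\Bigl(-\frac{f(x)}\rho\Bigr)$$

is a contraction of $U$. Its fixed point has norm $1$ and satisfies $2x-f(x)=(2+\|f(x)\|)x$. Hence $x=P_U(2x-f(x))$.

(b) Fix $q\in(\frac13,l)$ and a unit vector $e$. Write $x=\xi e+y$ with $y\perp e$, and take $W$ on $e^\perp$ from Lemma 2.2. Choose $\varepsilon>0$ with $\varepsilon\operatorname{Lip}(W)\le l-q$, and $\rho\in(0,\frac12]$ with $4\rho^2<\varepsilon$. The mapping

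$$f(x)=q(2+\xi)e-qy+\varepsilon\rho W(y/\rho)$$

is $l$-Lipschitz.

Suppose that $x_n-z_n\to0$, where $z_n=P_U(2x_n-f(x_n))=\xi_ne+y_n$. We have $2x_n-f(x_n)=(1+\mu_n)z_n$, where $\{\mu_n\}$ is bounded, $\mu_n\ge0$, and $\mu_n=0$ unless $\|z_n\|=1$. Pass to a subsequence such that $\xi_n\to\xi$ and $1+q-\mu_n\to\nu\le1+q$. Comparing components gives

$$\nu\xi=2q(1+\xi),\qquad\nu y_n-\varepsilon\rho W(y_n/\rho)\to0. \tag{4.1}$$

Clearly $\xi\ne0$. If $\xi>0$, then $\nu\ge4q>1+q$, which is impossible. So $\xi<0$ and $\nu\le0$, and consequently $\|z_n\|=1$ for large $n$.

Since $\nu\le0$, the second expression in (4.1) has norm at least $\varepsilon\rho$ whenever $\|y_n\|\ge\rho$. Hence $\|y_n\|<\rho$ for large $n$. It follows that $|\xi|\ge\frac12$ and $1+\xi\le1-\xi^2\le\rho^2$, so $|\nu|\le4\rho^2$. Now (4.1) yields $\varepsilon\rho\le4\rho^3$, a contradiction. □

**Remark 4.1** No single contraction constant $l<1$ suffices to test compactness in Theorem 4.1. To see this, let $U$ and $e$ be as above, and put

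$$a=1+\frac8{1-l},\qquad C=[-a,a]e+U.$$

This set is bounded, closed, convex and noncompact. Let $f$ be $l$-Lipschitz, and put $g=I-f$. For $|s|\le a$, the point $se+y$ is a fixed point of $P_C(2I-f)$ if

$$y=\frac{g(se+y)}{\|g(se+y)\|}\qquad\text{and}\qquad s\langle y,e\rangle=a|\langle y,e\rangle|. \tag{4.2}$$

Suppose first that $\|g\|\ge3$ on $C$. The first equation is then a fixed point problem for a $\frac23$-Lipschitz self-mapping of $U$, and its solution $y(s)$ is continuous in $s$. Either $\langle y(a),e\rangle\ge0$, or $\langle y(-a),e\rangle\le0$, or $\langle y(s),e\rangle=0$ for some $s$. In each case (4.2) has a solution.

Otherwise, $\|g(z)\|<3$ for some $z\in C$. By symmetry we may assume that $\langle z,e\rangle\le0$. For $x\in ae+U$, put $\zeta=\langle x-z,e\rangle\ge a-1$. Then

$$\langle g(x),e\rangle\ge-3+\zeta-l(\zeta+2)\ge3.$$

The same contraction argument with $s=a$ gives a solution with $\langle y,e\rangle>0$. Thus (1.3) is solvable on $C$ for every $l$-Lipschitz mapping $f$.
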